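\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\KL}{K\L{}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{The Exact Convergence Region of Preconditioned Primal-Dual Gradient Methods for Nonconvex Composite Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

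\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine all parameters for which the preconditioned primal-dual gradient method is guaranteed to converge on problems $\min_x f(x)+h(Ax)$ with an $L$-smooth nonconvex function $f$. Guo, Wang and Xiao proved convergence of bounded iterates under the Kurdyka-\L{}ojasiewicz property when $A$ is surjective, the preconditioner is $M=\alpha AA^T$, and the stepsize satisfies $\alpha<1/(3L)$. For every $A\neq0$ and every positive semidefinite $M$, we show that convergence holds on the whole problem class if and only if
\[
L\|y\|_M^2<\|A^Ty\|^2<\frac{4-2\alpha L}{3\alpha}\|y\|_M^2\qquad\text{whenever } A^Ty\neq0 .
\]
Under this condition we obtain finite length and convergence rates, and the primal iterates are bounded whenever the objective is level-bounded. For $M=\alpha AA^T$ the exact threshold is $\alpha<1/(2L)$. The best threshold over all preconditioners is $\alpha<4/(5L)$. We also give an extension to stochastic gradient estimators with small relative error.
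\end{abstract}

\section{Introduction}
This paper is concerned with the composite optimization problem
\begin{equation}\label{eq:p}
\min_{x\in\X}\ f(x)+h(Ax),
\end{equation}
where $\X$ and $\Y$ are Euclidean spaces, $f:\X\to\R$ has an $L$-Lipschitz gradient, $A:\X\to\Y$ is linear, and $h:\Y\to(-\infty,+\infty]$ may be nonsmooth. Neither $f$ nor $h$ is assumed convex. Typical instances combine a nonconvex loss with a regularizer that acts on image gradients or on differences along a graph.

Guo, Wang and Xiao \cite{GWX} proposed the preconditioned primal-dual gradient method (PPDG) for \eqref{eq:p}. It alternates a primal gradient step of size $\alpha$ with a proximal step on $h^*$ in the metric of a matrix $M$. Their global convergence theorem \cite[Theorem 2.9]{GWX} states that the iterates have finite length and converge to a critical point of the Lagrange function. It is proved for surjective $A$, for $M=\alpha AA^T$ and $\alpha<1/(3L)$. It also assumes that the iterates are bounded and that a Lyapunov function has the Kurdyka-\L{}ojasiewicz (\KL) property. The experiments in \cite{GWX} replace $M$ by a multiple of the identity, a choice that the theorem does not cover in general.

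With a scalar preconditioner, PPDG is an instance of the Condat--V\~u scheme \cite{Con,Vu}, which extends the Chambolle--Pock method \cite{CP}. For the latter method on convex problems, the classical stepsize bound can be enlarged by the sharp factor $4/3$; see \cite{HMXY,LY,BUG}, and \cite{MCJH} for general preconditioners.

We next recall related results for nonconvex problems. Li and Pong \cite{LP} and Bo\c{t} and Nguyen \cite{BN} gave sufficient conditions for proximal and linearized variants of the alternating direction method of multipliers (ADMM) with surjective $A$. Themelis and Patrinos \cite{TP} obtained tight conditions for Douglas--Rachford splitting and ADMM, where the smooth term is handled by a proximal step. Tapia-Riera et al.\ \cite{TCP} enlarged the sufficient stepsize range of the Chambolle--Pock method when the dualized term is smooth. Lin et al.\ \cite{LYCM} treated ADMM with arbitrary $A$ under a subtransversality condition, for penalties above a problem-dependent threshold. Atenas and Solodov \cite{AS} removed smoothness altogether by using vanishing stepsizes. To our knowledge, no necessary and sufficient parameter condition is known for PPDG with nonconvex $f$, even for scalar $M$.

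Our analysis borrows from control theory. The inequalities we combine are of Zames--Falb type \cite{ZF}, and the Kalman--Yakubovich--Popov (KYP) lemma \cite{Ran} turns them into a Lyapunov function. Lessard et al.\ \cite{LRP} brought such tools to optimization; see \cite{VL} for their relation to function-value inequalities, and \cite{YLG} for frequency criteria for systems with many equilibria. The \KL{} argument follows \cite{AB,ABS}. As in \cite{CT,LYCM}, the \KL{} property is imposed on the objective alone.

\textbf{Contributions.} Our results concern the condition
\begin{equation}\label{eq:C}\tag{C}
L\|y\|_M^2<\|A^Ty\|^2<\frac{4-2\alpha L}{3\alpha}\|y\|_M^2\qquad\text{for all $y$ with } A^Ty\neq0 .
\end{equation}
\begin{itemize}
\item Under \eqref{eq:C}, we prove global convergence, finite length and rates for PPDG (Theorems \ref{th:global} and \ref{th:rate}). This contains \cite[Theorem 2.9]{GWX}. Nonsurjective $A$ is allowed, in which case \eqref{eq:C} makes $M$ singular. Boundedness of the primal iterates follows from level-boundedness of $f+h^{**}\circ A$. The main step is a choice of multipliers that certifies descent on the entire region \eqref{eq:C}.
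\item Whenever \eqref{eq:C} fails, we construct a coercive semialgebraic problem with the same $A$ on which PPDG has a bounded nonconvergent orbit (Theorem \ref{th:nec}). So \eqref{eq:C} is exact. In particular:
\begin{center}
\begin{tabular}{ll}
preconditioner & exact condition\\ \hline
$M=\alpha AA^T$ & $\alpha L<1/2$\\
$M=\frac54\alpha AA^T$ & $\alpha L<4/5$, the largest range for any $M$\\
$M=\beta^{-1}I$ & $\beta\lambda_{\min}(AA^T)>L$ and $3\alpha\beta\|A\|^2+2\alpha L<4$
\end{tabular}
\end{center}
\item We extend the analysis to the stochastic variant SPPDG when the relative gradient error is small (Theorem \ref{th:sto}). This part is not claimed to be sharp.
\end{itemize}

\textbf{Organization.} Section \ref{sec:det} proves that \eqref{eq:C} is sufficient and necessary. Section \ref{sec:sto} deals with finite sums. The Appendix verifies a polynomial inequality.

\textbf{Notation.} We write $\|y\|_M^2=\ip{My}{y}$, and $\Delta\xi^k=\xi^k-\xi^{k-1}$ for any sequence. The conjugate of $h$ is $h^*$, and $\iota_B$ is the indicator function of a set $B$. A function is level-bounded if all its sublevel sets are bounded.

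\section{PPDG for nonconvex composite optimization}\label{sec:det}
After recalling the setting in Subsections \ref{ss:dual} and \ref{ss:alg}, we build a Lyapunov function in Subsection \ref{ss:lyap}. Subsections \ref{ss:sub} and \ref{ss:kl} derive convergence from it, and Subsection \ref{ss:nec} gives the converse.

\subsection{Conjugate duality and critical points}\label{ss:dual}
As in \cite{GWX}, let $\cL(x,y)=f(x)+\ip{y}{Ax}-h^*(y)$ and
\[
\crit\cL=\{(x,y):\ \nabla f(x)+A^Ty=0,\ Ax\in\partial h^*(y)\}.
\]
Both $\cL$ and PPDG depend on $h$ only through $h^*$. The objective attached to them is therefore
\[
F:=\sup_y\cL(\cdot,y)=f+h^{**}\circ A,\qquad \partial F=\nabla f+\partial(h^{**}\circ A).
\]
It is the objective of \eqref{eq:p} when $h$ is closed and convex. Consider the qualification condition
\begin{equation}\label{eq:cq}
\operatorname{range}A\cap\operatorname{ri}\operatorname{dom}h^{**}\neq\emptyset .
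\end{equation}
For proper $h^*$, it holds if $A$ is surjective or $h$ is finite. Under \eqref{eq:cq}, the chain rule \cite[Theorem 23.9]{Roc} gives $\partial(h^{**}\circ A)(x)=A^T\partial h^{**}(Ax)$. Then $0\in\partial F(x)$ if and only if $(x,y)\in\crit\cL$ for some $y$.

\subsection{The PPDG algorithm}\label{ss:alg}
Given $(x^0,y^0)$, a stepsize $\alpha>0$ and a symmetric $M\succeq0$, PPDG computes
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{k+1}&=x^k-\alpha(\nabla f(x^k)+A^Ty^k),\\
y^{k+1}&\in\argmin_y\Big\{h^*(y)-\ip{y}{A(2x^{k+1}-x^k)}+\tfrac12\|y-y^k\|_M^2\Big\}.
\end{aligned}
\end{equation}

\begin{assumption}\label{ass}
The gradient of $f$ is $L$-Lipschitz with $L>0$, the function $h^*$ is proper, $A\neq0$, and the minima in \eqref{eq:alg} are attained.
\end{assumption}

We first rewrite the iteration in the space $\X$. Put
\[
\phi=\alpha f,\qquad g=\alpha h^{**}\circ A,\qquad \Phi=\phi+g=\alpha F,\qquad G^k=\nabla\phi(x^k),\qquad v^k=\alpha A^Ty^k .
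\]

\begin{lemma}\label{lem:red}
Let Assumption \ref{ass} and \eqref{eq:C} hold. There are numbers $\alpha L<t_0<t<4/5$ and a symmetric operator $N$ on $\X$ such that
\[
M=\alpha ANA^T,\qquad \frac{3}{4-2t}I\preceq N\preceq\frac1tI .
\]
Define $p^k=x^k+\Delta x^k-N\Delta v^k$, $q^k=G^k+v^k$ and $s^k=x^k-p^k$. Then $Ap^k\in\partial h^*(y^k)$ for $k\ge1$, and
\begin{equation}\label{eq:red}
q^k=-\Delta x^{k+1}\quad(k\ge0),\qquad s^k=N\Delta v^k-\Delta x^k,\quad v^k\in\partial g(p^k)\quad(k\ge1).
\end{equation}
\end{lemma}
\begin{proof}
The vectors $y$ with $A^Ty\ne0$ are dense, so $L\|y\|_M^2\le\|A^Ty\|^2$ for all $y$. Hence $M$ vanishes on $\ker A^T$, and $M=\alpha ANA^T$ for a symmetric $N$ on $\operatorname{range}A^T$. By \eqref{eq:C}, $\alpha L<2$ and the eigenvalues of $N$ lie strictly between $3/(4-2\alpha L)$ and $1/(\alpha L)$, in this order. This forces $\alpha L<4/5$. Extend $N$ to $\ker A$ as one of these eigenvalues times the identity, and take $t_0<t$ slightly above $\alpha L$.

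The optimality condition for $y^k$ reads $Ap^k=A(2x^k-x^{k-1})-M\Delta y^k\in\partial h^*(y^k)$. Thus $y^k\in\partial h^{**}(Ap^k)$, which gives $v^k\in\partial g(p^k)$. The other relations are immediate.
\end{proof}

\begin{remark}
The minima in \eqref{eq:alg} are attained if $M\succ0$. They are also attained under \eqref{eq:C} and \eqref{eq:cq}. Indeed, the function minimized is then $h^*(y)$ plus a strongly convex function of $A^Ty$. By \cite[Theorem 16.3]{Roc}, $v\mapsto\inf\{h^*(y):A^Ty=v\}$ is closed, proper and convex, and the infimum is attained when it is finite.
\end{remark}

\subsection{A Lyapunov function}\label{ss:lyap}
This subsection uses only the relations \eqref{eq:red}, the bounds on $N$, the fact that $g$ is closed, proper and convex, and the fact that $\nabla\phi$ is $t_0$-Lipschitz. All constants depend only on $t_0$, $t$ and $N$.

Given a function $\psi$ and sequences $\xi^k,\eta^k$ $(k\ge1)$, we call
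\[
\tau_k=\psi(\xi^k)-\psi(\xi^{k-1})-\tfrac12\ip{\eta^k+\eta^{k-1}}{\Delta\xi^k}
\]
the \emph{defect} of $\psi$ along $(\xi^k,\eta^k)$. A quadratic function has zero defect along its gradients. If $\psi$ is convex and $\eta^k\in\partial\psi(\xi^k)$, Fenchel's equality shows that the defect of $\psi^*$ along $(\eta^k,\xi^k)$ is $-\tau_k$.

For $r\in[0,1]$ we define a filter $T_r$, with state $d^k$, by
\begin{equation}\label{eq:filter}
d^1=0,\qquad d^k=\frac{r}{1+r}(d^{k-1}+\Delta\xi^k),\qquad T_r\Delta\xi^k:=\tfrac12\Delta\xi^k+d^{k-1}\qquad(k\ge2).
\end{equation}

\begin{lemma}\label{lem:filter}
Let $\psi$ be proper and convex, $\eta^k\in\partial\psi(\xi^k)$, and $r\in[0,1]$. There are numbers $E_k\ge0$, determined by $r$ and $(\xi^j,\eta^j,\psi(\xi^j))_{j\le k}$, such that
\[
\tau_k+\Delta E_k+E_k\le\ip{\Delta\eta^k}{T_r\Delta\xi^k}\qquad(k\ge2).
\]
\end{lemma}
\begin{proof}
Let $(\hat\xi^1,\hat\psi_1)=(\xi^1,\psi(\xi^1))$ and
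\[
(\hat\xi^k,\hat\psi_k)=\tfrac1{1+r}(\xi^k,\psi(\xi^k))+\tfrac r{1+r}(\hat\xi^{k-1},\hat\psi_{k-1}).
\]
These points lie in the epigraph of $\psi$, and $\xi^k-\hat\xi^k=d^k$. By the subgradient inequality, the numbers
\[
E_k=\hat\psi_k-\psi(\xi^k)+\ip{\eta^k}{\xi^k-\hat\xi^k},\qquad
E_k'=\hat\psi_{k-1}-\psi(\xi^k)+\ip{\eta^k}{\xi^k-\hat\xi^{k-1}}
\]
are nonnegative. They satisfy $E_k=\frac r{1+r}E'_k\le\frac12E'_k$ and $E'_k-E_{k-1}=-\tau_k+\ip{\Delta\eta^k}{T_r\Delta\xi^k}$. The claim follows.
\end{proof}

We now choose the multipliers. Let $\delta=\max\{0,1-3t/2\}$. The polynomial $t\lambda^2-(2-t-\delta)\lambda+\delta/2$ is nonnegative at $0$ and negative at $1$. Its roots $r,b$ therefore satisfy
\begin{equation}\label{eq:rb}
0\le r<1<b,\qquad t(b+r)=2-t-\delta,\qquad tbr=\delta/2 .
\end{equation}
Set $\lambda_1=(b-1)/(2+r)>0$ and $\lambda_2=b/(1+r)>0$.

Let $\tau_k^g$ be the defect of $g$ along $(p^k,v^k)$, and $\tau_k^\phi$ that of $\phi$ along $(x^k,G^k)$. To apply Lemma \ref{lem:filter} to the nonconvex function $\phi$, put
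\[
Q^k=tx^k-G^k,\qquad P^k=\frac{tx^k+G^k}{2t},\qquad
\Theta=\Big(\frac t2\|\cdot\|^2-\phi\Big)^*-\frac1{4t}\|\cdot\|^2 .
\]
The function in parentheses is convex with a $(t+t_0)$-Lipschitz gradient. Hence $\Theta$ is strongly convex with modulus $\frac1{t+t_0}-\frac1{2t}$. Moreover $P^k\in\partial\Theta(Q^k)$, and the defect of $\Theta$ along $(Q^k,P^k)$ is $\tau^\phi_k$. Lemma \ref{lem:filter}, applied to $g$, $g^*$ and $\Theta$, gives the first three of the inequalities
\begin{equation}\label{eq:four}
\begin{aligned}
\tau^g_k+\Delta E_{1,k}+E_{1,k}&\le\ip{\Delta v^k}{T_r\Delta p^k},\\
-\tau^g_k+\Delta E_{2,k}+E_{2,k}&\le\ip{\Delta p^k}{T_1\Delta v^k},\\
\tau^\phi_k+\Delta E_{3,k}+E_{3,k}&\le\ip{\Delta P^k}{T_r\Delta Q^k},\\
-\tau^\phi_k&\le\tfrac12\ip{\Delta P^k}{\Delta Q^k}-c_0(\|\Delta x^k\|^2+\|\Delta G^k\|^2).
\end{aligned}
\end{equation}
The fourth holds for some $c_0>0$ by strong convexity of $\Theta$, since $\|\Delta Q^k\|\ge(t-t_0)\|\Delta x^k\|$ and $\|\Delta G^k\|\le t_0\|\Delta x^k\|$.

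Let $\ell_k=\phi(x^k)+g(p^k)+\ip{v^k}{s^k}$, which equals $\alpha\cL(x^k,y^k)$. Expanding the increment of the inner product gives
\begin{equation}\label{eq:ell}
\Delta\ell_k=\tau_k^\phi+\tau_k^g+\tfrac12\ip{q^k+q^{k-1}}{\Delta x^k}+\tfrac12\ip{\Delta v^k}{s^k+s^{k-1}} .
\end{equation}
Add the inequalities \eqref{eq:four} with weights $1+\lambda_1$, $\lambda_1$, $1+\lambda_2$, $\lambda_2$. From now on, $E_k$ denotes the nonnegative number $(1+\lambda_1)E_{1,k}+\lambda_1E_{2,k}+(1+\lambda_2)E_{3,k}$. We obtain
\begin{equation}\label{eq:supply}
\Delta\ell_k+\Delta E_k+E_k\le\sigma_k-\lambda_2c_0(\|\Delta x^k\|^2+\|\Delta G^k\|^2),
\end{equation}
where
\begin{align*}
\sigma_k={}&\tfrac12\ip{q^k+q^{k-1}}{\Delta x^k}+\tfrac12\ip{\Delta v^k}{s^k+s^{k-1}}
+(1+\lambda_1)\ip{\Delta v^k}{T_r\Delta p^k}+\lambda_1\ip{\Delta p^k}{T_1\Delta v^k}\\
&+(1+\lambda_2)\ip{\Delta P^k}{T_r\Delta Q^k}+\tfrac{\lambda_2}2\ip{\Delta P^k}{\Delta Q^k}.
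\end{align*}

Let $d_1^k,d_2^k,d_3^k$ be the states of the three filters, and put
\[
\zeta^k=(\Delta x^{k+1},s^k,d_1^k,d_2^k,d_3^k),\qquad e^k=(\Delta x^{k+1},\Delta G^k).
\]
By \eqref{eq:red},
\[
\Delta v^k=\Delta x^k-\Delta x^{k+1}-\Delta G^k,\qquad s^k=N\Delta v^k-\Delta x^k,\qquad \Delta p^k=\Delta x^k-s^k+s^{k-1}.
\]
Hence $\sigma_k=\sigma(\zeta^{k-1},e^k)$ for a quadratic form $\sigma$, and $\zeta^k=\mathbf A\zeta^{k-1}+\mathbf Be^k$ for $k\ge2$. The matrix $\mathbf A$ is block triangular, with eigenvalues in $\{0,\frac r{1+r},\frac12\}$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:freq}
The Hermitian extension of $\sigma$ satisfies $\sigma((zI-\mathbf A)^{-1}\mathbf Be,e)\le0$ for all $|z|=1$ and all complex $e$.
\end{lemma}
\begin{proof}
After diagonalizing $N$, we may assume $\X=\R$ and $N=n\in[\frac3{4-2t},\frac1t]$. We must evaluate $\sigma_k$ when every sequence in it is a complex amplitude times $z^k$, with $\ip{\xi}{\eta}$ read as $\re(\bar\xi\eta)$. By continuity and homogeneity, assume that $z\ne1$ and that $\Delta x^k$ has amplitude $1$. Let $\gamma=\gamma_1+i\gamma_2$ be the amplitude of $\Delta G^k$. Write
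\[
w=1-z^{-1}=\tfrac u2+iS,\qquad u=|w|^2=w+\bar w\in(0,4],\qquad 4S^2=u(4-u),\qquad w^2=uw-u .
\]
The amplitudes of $q^k$, $\Delta v^k$, $s^k$ and $\Delta p^k$ are
\[
-z,\qquad V=\bar w-\gamma,\qquad nV-1,\qquad \Pi=1+w-nwV .
\]
The conjugate amplitude of $\Delta P^k$ times the amplitude of $\Delta Q^k$ is $\Omega=\Omega_0-i\gamma_2$, where $\Omega_0=(t^2-|\gamma|^2)/(2t)$. The filter \eqref{eq:filter} multiplies amplitudes by $T_r=\frac{1+r}{1+rw}-\frac12$.

The number $J=\frac12-\frac1w$ is purely imaginary, and
\[
Jw=-\frac{1+z^{-1}}2,\qquad T_r+J=\frac{w}{u(1+rw)} .
\]
The first two terms of $\sigma_k$ therefore equal
\[
\re[Jw+J\bar V(\Pi-1)]=\re[J(\bar V\Pi+\bar\gamma)]=\re[J(\bar V\Pi+\Omega)].
\]
Consequently $\sigma=\re[m_1\bar V\Pi+m_2\Omega]$, where the choice of $\lambda_1,\lambda_2$ gives
\begin{align*}
m_1&=(1+\lambda_1)(T_r+J)+\lambda_1\overline{(T_1+J)}=\frac{w+bu}{u(1+rw)(1+\bar w)},\\
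m_2&=(1+\lambda_2)(T_r+J)+\lambda_2\overline{(T_0+J)}=\frac{w+bu}{u(1+rw)}=(1+\bar w)m_1 .
\end{align*}
By \eqref{eq:rb}, $m_1$ is a positive multiple of
\[
m_0=t(w+bu)(1+r\bar w)(1+w)=(1+w)\big[tw+(2-t-\delta)u+\tfrac\delta2u\bar w\big].
\]
Use $\re w^2=u(u-2)/2$ and $\re w^3=u^2(u-3)/2$. We find $\re m_0=u\mu$ and $\re(m_0w)=u\nu$, with
\begin{equation}\label{eq:munu}
a=\tfrac32t-1+\delta(1-\tfrac u4),\qquad \mu=u+1-a,\qquad \nu=u(u+a)-t(1+2u).
\end{equation}
On the other hand, $|V|^2=u-u\gamma_1+2S\gamma_2+|\gamma|^2$ and
\[
\bar V\Pi+(1+\bar w)\Omega=\big[-u-\gamma_1-2S\gamma_2+(1+u)\Omega_0\big]+w\big[1+u-\gamma_1-n|V|^2-\Omega_0\big].
\]
Both brackets are real. Hence $-\sigma$ is a positive multiple of
\begin{equation}\label{eq:quad}
\Gamma_0+\Gamma_1\gamma_1+2S\Gamma_2\gamma_2+\Gamma_3|\gamma|^2,
\end{equation}
where $W=(1+u)\mu-\nu=(1+2u)(1+t-a)$ and
\begin{equation}\label{eq:Gam}
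\Gamma_0=u(\mu+n\nu)-(1+u)\nu-\frac{tW}2,\quad
\Gamma_1=\mu+\nu-un\nu,\quad \Gamma_2=\mu+n\nu,\quad \Gamma_3=\frac W{2t}+n\nu .
\end{equation}
Lemma \ref{lem:poly} shows that $\Gamma_3>0$ and $4\Gamma_0\Gamma_3\ge\Gamma_1^2+u(4-u)\Gamma_2^2$. So \eqref{eq:quad} is nonnegative.
\end{proof}

We use the strict form of the KYP lemma \cite[Theorem 2]{Ran}, which requires no controllability. Let $\mathbf A,\mathbf B$ be real matrices, where $\mathbf A$ has no eigenvalue on the unit circle. Let $\sigma'$ be a real quadratic form with $\sigma'((zI-\mathbf A)^{-1}\mathbf Be,e)<0$ for all $|z|=1$ and all complex $e\neq0$. Then there is a real quadratic form $\Psi$ for which
\begin{equation}\label{eq:kyp}
(\zeta,e)\mapsto\sigma'(\zeta,e)+\Psi(\mathbf A\zeta+\mathbf Be)-\Psi(\zeta)\quad\text{is negative definite.}
\end{equation}
By Lemma \ref{lem:freq}, this applies to the form $\sigma'$ on the right-hand side of \eqref{eq:supply}. Fix such a $\Psi$. For a small constant $c>0$, define
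\[
R_k=(E_k+\|\zeta^k\|^2)^{1/2},\qquad \sL_k=\ell_k+E_k+\Psi(\zeta^k)+cR_k^2\qquad(k\ge1).
\]
Since $\Delta v^{k+1}=N^{-1}(s^{k+1}+\Delta x^{k+1})$, we have
\begin{equation}\label{eq:steps}
\|\Delta x^{k+1}\|\le R_k,\qquad\|x^k-p^k\|\le R_k,\qquad \|\Delta v^{k+1}\|\le\tfrac43(R_k+R_{k+1}).
\end{equation}

\begin{lemma}\label{lem:desc}
If $c$ is small enough, there is $C>0$ such that, for all $k\ge1$,
\begin{gather}
\sL_{k+1}+c(R_k^2+R_{k+1}^2)\le\sL_k,\label{eq:desc}\\
|\sL_k-\Phi(p^k)|\le CR_k^2,\qquad \dist(0,\partial\Phi(p^k))\le CR_k.\label{eq:rel}
\end{gather}
If $\{x^k\}$ is bounded, then $\{\sL_k\}$ is bounded below.
\end{lemma}
\begin{proof}
Let $U_k=\ell_k+E_k+\Psi(\zeta^k)$. By \eqref{eq:supply} and \eqref{eq:kyp}, $\Delta U_k\le-E_k-c'(\|\zeta^{k-1}\|^2+\|e^k\|^2)$ for some $c'>0$. As $\zeta^k$ is linear in $(\zeta^{k-1},e^k)$, we get $\Delta U_k\le-2cR_k^2$ for small $c$. This is \eqref{eq:desc}. The bounds \eqref{eq:rel} follow from $\|q^k\|\le R_k$, $\|s^k\|\le R_k$ and
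\begin{equation}\label{eq:two}
|\ell_k-\Phi(p^k)-\ip{q^k}{s^k}|\le\tfrac{t_0}2\|s^k\|^2,\qquad
\|\nabla\phi(p^k)+v^k\|\le\|q^k\|+t_0\|s^k\| .
\end{equation}
If $\{x^k\}$ is bounded, so are $v^k$, $p^k$ and $\zeta^k$. The last claim follows because $E_k\ge0$ and $g$ has an affine minorant.
\end{proof}

The form $\Psi$ may be indefinite, so a lower bound on $\sL_k$ is not evident for general orbits. We obtain one by continuing the orbit on a truncated problem.

\begin{lemma}\label{lem:low}
For every $k\ge1$ we have $\sL_k\ge\inf\Phi$.
\end{lemma}
\begin{proof}
Let $B$ be a closed ball, with center $0$ and radius $\varrho\ge1$, that contains $x^0,\dots,x^k$ and $p^1,\dots,p^k$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
\[
\chi_\epsilon(x)=\chi\big(\epsilon\log(\|x\|/\varrho)\big),\quad\chi_\epsilon(0)=1,\qquad \tilde\phi=\chi_\epsilon\phi,\qquad\tilde g=g+\iota_B .
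\]
Outside $B$ we have $\phi=O(\|x\|^2)$, $\nabla\phi=O(\|x\|)$, $\nabla\chi_\epsilon=O(\epsilon/\|x\|)$ and $\nabla^2\chi_\epsilon=O(\epsilon/\|x\|^2)$. So $\nabla\tilde\phi$ is Lipschitz with constant $\alpha L+O(\epsilon)$. Fix $\epsilon$ for which this is at most $t_0$. Note that $\nabla\tilde\phi$ is bounded and $\tilde\phi+\tilde g=\Phi+\iota_B$.

Up to index $k$, our sequences satisfy \eqref{eq:red} for $(\tilde\phi,\tilde g)$. Continue them according to \eqref{eq:red} for this pair. This is possible, because $N\succ0$ implies that the inclusion
\[
2x^{j}-x^{j-1}-N(v^j-v^{j-1})\in\partial\tilde g^*(v^j)
\]
has a unique solution $v^j$. Let $\tilde\sL_j$ be the Lyapunov sequence of the new orbit. By Lemma \ref{lem:filter} and Fenchel's equality, $\sL_k$ is determined by the points, subgradients and values of $\phi$ and $g$ met up to index $k$. Hence $\tilde\sL_k=\sL_k$.

Along the new orbit, \eqref{eq:red} gives
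\[
N(x^{j+1}-2x^j+x^{j-1})+2x^j-x^{j-1}=p^j-N\Delta G^j ,
\]
and the right-hand side is bounded. Each eigenvalue $n$ of $N$ exceeds $3/4$. The polynomial $n(z-1)^2+2z-1$ is then positive at $\pm1$, and the product of its roots has modulus $|n-1|/n<1$. So its roots lie in the open unit disc, and the new orbit is bounded. By Lemma \ref{lem:desc}, $\tilde\sL_j$ decreases to a finite limit and $R_j\to0$ along this orbit. Therefore $\sL_k\ge\lim_j\tilde\sL_j=\lim_j\Phi(p^j)\ge\inf\Phi$.
\end{proof}

\subsection{Subsequence convergence}\label{ss:sub}
The preceding lemmas give the following result, which needs no \KL{} assumption.

\begin{theorem}\label{th:sub}
Let Assumption \ref{ass} and \eqref{eq:C} hold. Suppose that $\inf F>-\infty$ or that $\{x^k\}$ is bounded. Then:
\begin{itemize}
\item[(i)] $\sum_k\big(\|x^{k+1}-x^k\|^2+\|A^T(y^{k+1}-y^k)\|^2+\dist(0,\partial F(p^k))^2\big)<\infty$;
\item[(ii)] if $F$ is level-bounded, then $\{(x^k,A^Ty^k)\}$ is bounded;
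\item[(iii)] every cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\partial F(\bar x)$ and $\Phi(\bar x)=\lim_k\sL_k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:desc} and \ref{lem:low}, $\sL_k$ decreases to a finite limit and $\sum_kR_k^2<\infty$. With \eqref{eq:steps} and \eqref{eq:rel}, this gives (i). It also gives $\Phi(p^k)\to\lim_k\sL_k$, $x^k-p^k\to0$ and $G^k+v^k\to0$, which imply (ii).

Let $x^{k_j}\to\bar x$. Then $p^{k_j}\to\bar x$ and $v^{k_j}\to-\nabla\phi(\bar x)$. Since $\partial g$ has closed graph, $0\in\partial\Phi(\bar x)$. Lower semicontinuity and the inequality $g(p^{k_j})\le g(\bar x)+\ip{v^{k_j}}{p^{k_j}-\bar x}$ give $g(p^{k_j})\to g(\bar x)$. This proves (iii).
\end{proof}

\subsection{Global convergence and rates under the \KL{} assumption}\label{ss:kl}
\begin{definition}[see \cite{ABS}]
The function $F$ has the \emph{\KL{} property} at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
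\[
\varphi'(F(x)-F(\bar x))\dist(0,\partial F(x))\ge1\qquad\text{if } x\in U\text{ and }0<F(x)-F(\bar x)<\eta .
\]
It has \emph{exponent} $\theta\in[0,1)$ if $\varphi(s)$ can be taken to be a multiple of $s^{1-\theta}$.
\end{definition}

We can now prove the main convergence theorem.

\begin{theorem}\label{th:global}
Let Assumption \ref{ass} and \eqref{eq:C} hold. Suppose that $\inf F>-\infty$ or that $\{x^k\}$ is bounded, and that $F$ has the \KL{} property at a cluster point $\bar x$ of $\{x^k\}$. Then $x^k\to\bar x$, $0\in\partial F(\bar x)$, and
\[
\sum_k\|x^{k+1}-x^k\|<\infty,\qquad\sum_k\|A^T(y^{k+1}-y^k)\|<\infty .
\]
If $A$ is surjective, then also $\sum_k\|y^{k+1}-y^k\|<\infty$, and $(x^k,y^k)$ converges to a point of $\crit\cL$. In particular, these conclusions hold from every initial point if $F$ is level-bounded and has the \KL{} property at its critical points.
\end{theorem}
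\begin{proof}
By Theorem \ref{th:sub}, $\rho_k=\sL_k-\Phi(\bar x)$ decreases to $0$. If some $\rho_k$ vanishes, then $R_j=0$ for all $j\ge k$, so $\sum_jR_j<\infty$. We show that this sum is also finite when all $\rho_k$ are positive.

Let $\eta,U,\varphi$ be \KL{} data of $\Phi=\alpha F$ at $\bar x$. Let $k$ be so large that $\rho_k<\eta$ and $\Phi(p^k)<\Phi(\bar x)+\eta$, and suppose that $p^k\in U$. By \eqref{eq:rel}, either $CR_k^2\ge\rho_k/2$ or $\Phi(p^k)-\Phi(\bar x)\ge\rho_k/2$. In the second case $CR_k\varphi'(\rho_k/2)\ge1$, because $\varphi'$ is nonincreasing. In both cases,
\begin{equation}\label{eq:kl}
R_k\,\tilde\varphi'(\rho_k)\ge1,\qquad\text{where }\tilde\varphi(\rho)=2C\varphi(\rho/2)+2\sqrt{2C\rho}.
\end{equation}
Concavity of $\tilde\varphi$ and \eqref{eq:desc} then give
\begin{equation}\label{eq:tel}
cR_k\le\tilde\varphi(\rho_k)-\tilde\varphi(\rho_{k+1}).
\end{equation}
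Choose $\epsilon$ such that $U$ contains the ball of radius $3\epsilon$ about $\bar x$. Choose a large $K$ with $\|x^K-\bar x\|<\epsilon$, $\tilde\varphi(\rho_K)<c\epsilon$, and $R_k<\epsilon$ for $k\ge K$. If $p^K,\dots,p^{k-1}\in U$, then \eqref{eq:steps} and \eqref{eq:tel} give $\|x^k-x^K\|<\epsilon$, and so $p^k\in U$. By induction, \eqref{eq:kl} and \eqref{eq:tel} hold for all $k\ge K$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\ge k}R_j\le\tilde\varphi(\rho_k)/c\qquad(k\ge K).
\end{equation}
Finite length now follows from \eqref{eq:steps}. If $A$ is surjective, then $A^T$ is injective, so $\{y^k\}$ has finite length too. Passing to the limit in $Ap^k\in\partial h^*(y^k)$ and using $q^k\to0$ shows that the limit lies in $\crit\cL$. The last assertion follows from Theorem \ref{th:sub}, since a proper, lower semicontinuous, level-bounded function is bounded below.
\end{proof}

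\begin{theorem}\label{th:rate}
In Theorem \ref{th:global}, let $F$ have exponent $\theta$ at $\bar x$. Then
\[
\|x^k-\bar x\|+\|A^Ty^k+\nabla f(\bar x)\|=
\begin{cases}
O(\omega^k)\ \text{for some }\omega\in(0,1), & \theta\le1/2,\\[2pt]
O\big(k^{-\frac{1-\theta}{2\theta-1}}\big), & \theta>1/2 .
\end{cases}
\]
\end{theorem}
\begin{proof}
We may assume that all $\rho_k$ are positive. Let $\vartheta=\max\{\theta,1/2\}$. By \eqref{eq:desc} and \eqref{eq:kl}, there is $c'>0$ with $\rho_k-\rho_{k+1}\ge c'\rho_k^{2\vartheta}$ for large $k$. If $\vartheta=1/2$, then $\rho_k$ decays geometrically. Otherwise, convexity of $\rho\mapsto\rho^{1-2\theta}$ gives $\rho_{k+1}^{1-2\theta}-\rho_k^{1-2\theta}\ge(2\theta-1)c'$, so $\rho_k=O(k^{-1/(2\theta-1)})$. By \eqref{eq:steps} and \eqref{eq:tail}, the quantity to be estimated is $O(\rho_k^{1-\vartheta})$.
\end{proof}

\begin{remark}
The \KL{} hypothesis of \cite{GWX} implies ours. There $A$ is surjective, and the \KL{} inequality is assumed for a function $\cL(x,y)-a_1\|x-x'\|^2+a_2\|x-x''\|^2$, whose subdifferential in $y$ is taken to be $Ax-\partial h^*(y)$. Let $(\bar x,\bar y)\in\crit\cL$. Every $\xi\in\partial F(x)$ equals $\nabla f(x)+A^Ty$ with $Ax\in\partial h^*(y)$. At $(x,y,x,x)$, that function has value $F(x)$ and subgradient $(\xi,0,0,0)$. If $x$ is near $\bar x$ and $\|\xi\|\le\epsilon$ with $\epsilon$ small, then $y$ is near $\bar y$. Hence $F$ has the \KL{} property at $\bar x$ with $\varphi(s)+s/\epsilon$, and exponents are preserved.
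\end{remark}

\subsection{Necessity of the parameter condition}\label{ss:nec}
The two inequalities in \eqref{eq:C} exclude different oscillations. Failure of the right one allows a cycle of period two, as in the convex examples of \cite{HMXY,BUG}. Failure of the left one allows a rotation sustained by negative curvature.

\begin{theorem}\label{th:nec}
Let $A\ne0$, $M\succeq0$ and $\alpha,L>0$ violate \eqref{eq:C}. Then there are semialgebraic $f$ and $h$ satisfying Assumption \ref{ass}, with $h$ closed and convex and $F$ level-bounded, such that PPDG has a bounded orbit along which $\{x^k\}$ does not converge.
\end{theorem}
\begin{proof}
Choose $\hat y$ violating \eqref{eq:C} with $\|A^T\hat y\|=1$, and let $n=\|\hat y\|_M^2/\alpha$. Then $(4-2\alpha L)n\le3$ or $\alpha Ln\ge1$. We first find $\lambda\in[-\alpha L,\alpha L]$ and $\omega\ge0$, with $\omega+n>0$, such that
\begin{equation}\label{eq:char}
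(z-1+\lambda)\big((\omega+n)z-n\big)+2z-1=0
\end{equation}
has a root $z\neq1$ on the unit circle.
\begin{itemize}
\item If $n\le3/4$, take $\lambda=0$, $\omega=3/2-2n$ and $z=-1$.
\item If $n>3/4$ and $(4-2\alpha L)n\le3$, take $\lambda=2-3/(2n)$, $\omega=0$ and $z=-1$.
\item If $n>3/4$ and $\alpha Ln\ge1$, take $\lambda=-1/n$ and $\omega=0$. Then \eqref{eq:char} reads $z+1/z=2-1/n\in(2/3,2)$, and both roots qualify.
\end{itemize}
Define
\[
f(x)=\frac\lambda{2\alpha}\|x\|^2+\frac12\Big(L-\frac\lambda\alpha\Big)\max\{\|x\|-1,0\}^2 .
\]
Its gradient is Lipschitz, and its Hessian has eigenvalues in $[\lambda/\alpha,L]$ off the unit sphere. So $f$ is $L$-smooth, and it grows like $\frac L2\|x\|^2$. Let $h=\ip{\hat y}{\cdot}^2/(2\alpha\omega)$ if $\omega>0$, and $h=\iota_{\hat y^\perp}$ if $\omega=0$. Then $F\ge f$ is level-bounded. Also $h^*(\eta\hat y)=\alpha\omega\eta^2/2$, and $h^*=+\infty$ off the line $\R\hat y$.

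For $x^k=\xi_kA^T\hat y$ with $|\xi_k|\le1$ and $y^k=\eta_k\hat y/\alpha$, the iteration \eqref{eq:alg} is uniquely defined and reads
\[
\xi_{k+1}=(1-\lambda)\xi_k-\eta_k,\qquad(\omega+n)\eta_{k+1}=n\eta_k+2\xi_{k+1}-\xi_k .
\]
By \eqref{eq:char}, it has the solution $\xi_k=\re z^k$, $\eta_k=\re((1-\lambda-z)z^k)$. This solution is bounded, and $\{\xi_k\}$ does not converge.
\end{proof}

Proper closed semialgebraic functions have the \KL{} property (see \cite{ABS}). Hence these examples satisfy every hypothesis of Theorem \ref{th:global} except \eqref{eq:C}.

\begin{remark}
The obstruction also occurs for standard regularizers. Suppose that $A$ is surjective, $3\alpha AA^T\preceq4M$, and \eqref{eq:C} fails. Then $\hat y$ can be chosen with $M\hat y=\alpha nAA^T\hat y$, and $\omega=0$. The orbit above satisfies $A(2x^{k+1}-x^k)=M(y^{k+1}-y^k)$. A small multiple of it is therefore an orbit for every $h$ whose conjugate vanishes near $0$, such as the $\ell_1$ norm.
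\end{remark}

\section{SPPDG for nonconvex finite-sum optimization}\label{sec:sto}
In this section $f$ is an average of finitely many smooth functions. We show that the Lyapunov function of Section \ref{sec:det} tolerates small relative errors in the gradient.

\subsection{The SPPDG algorithm}
SPPDG \cite{GWX} is the iteration \eqref{eq:alg} with $\nabla f(x^k)$ replaced by an estimator $\widetilde\nabla f_k$. We assume that the initial point is deterministic and that each $\widetilde\nabla f_k$ takes finitely many values, as with mini-batch sampling. Put $\varepsilon^k=\alpha(\widetilde\nabla f_k-\nabla f(x^k))$ and keep all other definitions. The only change in \eqref{eq:red} is that $q^k=-\Delta x^{k+1}-\varepsilon^k$.

\begin{lemma}\label{lem:sto}
Let Assumption \ref{ass} and \eqref{eq:C} hold. For suitable $c,C>0$ depending only on $t_0,t,N$, every run satisfies, for $k\ge1$,
\begin{gather*}
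\sL_{k+1}+c(R_k^2+R_{k+1}^2)\le\sL_k+C(\|\varepsilon^k\|^2+\|\varepsilon^{k+1}\|^2),\qquad \sL_k\ge\inf\Phi-C\|\varepsilon^k\|^2,\\
|\sL_k-\Phi(p^k)|\le C(R_k^2+\|\varepsilon^k\|^2),\qquad\dist(0,\partial\Phi(p^k))\le C(R_k+\|\varepsilon^k\|).
\end{gather*}
\end{lemma}
\begin{proof}
Relations \eqref{eq:four}--\eqref{eq:supply} do not use the $x$-update. Now $\zeta^k$ is linear, and $\sigma_k$ is quadratic, in $(\zeta^{k-1},e^k,\varepsilon^k,\varepsilon^{k-1})$. So the right-hand side of \eqref{eq:supply} plus $\Psi(\zeta^k)-\Psi(\zeta^{k-1})$ is a quadratic form in these variables. By \eqref{eq:kyp}, it is negative definite when the errors vanish. Young's inequality and the proof of \eqref{eq:desc} give the first estimate. For the second, repeat the proof of Lemma \ref{lem:low}, continuing the orbit with zero errors after index $k$. The last two follow from \eqref{eq:two}.
\end{proof}

\subsection{Convergence analysis}
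\begin{theorem}\label{th:sto}
Let Assumption \ref{ass} and \eqref{eq:C} hold, let $\inf F>-\infty$, and put $\kappa_0=c/(8C)$ with $c,C$ from Lemma \ref{lem:sto}.
\begin{itemize}
\item[(i)] Suppose that $\sum_{k=1}^K\mathbb E\|\varepsilon^k\|^2\le C_0+\kappa_0\sum_{k=1}^K\mathbb E\|\Delta x^{k+1}\|^2$ for some $C_0$ and all $K$. Then the conclusions of Theorem \ref{th:sub} hold almost surely.
\item[(ii)] Suppose that a run satisfies $\|\varepsilon^k\|^2\le\frac{\kappa_0}m\sum_{j=1}^m\|\Delta x^{k-j+1}\|^2$ for some $m\ge1$ and all $k\ge m$. Then Theorems \ref{th:sub}, \ref{th:global} and \ref{th:rate} hold for this run.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $K\ge2$, Lemma \ref{lem:sto} gives
\[
c\sum_{k=1}^KR_k^2\le\sL_1-\inf\Phi+3C\sum_{k=1}^K\|\varepsilon^k\|^2 .
\]
Take expectations and use $\|\Delta x^{k+1}\|\le R_k$. It follows that $\sum_k(R_k^2+\|\varepsilon^k\|^2)$ has finite mean, so it is finite almost surely. Then $\sL_k$ is bounded below and its increases are summable, so it converges. The proof of Theorem \ref{th:sub} now applies.

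(ii) For $k>m$ put
\[
\bar R_k^2=\sum_{j=0}^mR_{k-j}^2,\qquad\bar\sL_k=\sL_k+c\sum_{j=0}^m\Big(1-\frac j{m+1}\Big)R_{k-j}^2 .
\]
The hypothesis gives $C(\|\varepsilon^k\|^2+\|\varepsilon^{k+1}\|^2)\le\frac c{4m}\bar R_k^2\le\frac c{2(m+1)}\bar R_k^2$. Hence, by Lemma \ref{lem:sto},
\[
\bar\sL_{k+1}+\frac c{2(m+1)}\bar R_k^2\le\bar\sL_k,\qquad\bar\sL_k\ge\inf\Phi .
\]
Moreover, \eqref{eq:steps} and \eqref{eq:rel} hold for $(\bar\sL_k,\bar R_k)$ with a larger $C$, and $\|q^k\|=O(\bar R_k)$. The proofs of the three theorems use no other property of the Lyapunov sequence.
\end{proof}

\begin{remark}
The variance reduced estimators of \cite[Definition 3.1]{GWX} satisfy (i) when $2\alpha^2\kappa\le\kappa_0$, where $\kappa$ is the constant introduced after that definition. SVRG and SARAH, restarted at the current iterate every $m$ steps, satisfy (ii) on every run when $\alpha m\Lambda\le\sqrt{\kappa_0}$. Here $\Lambda$ is a common Lipschitz constant of the differences between mini-batch gradients and $\nabla f$. For fixed $t_0,t,N$, both requirements hold for small $\alpha$.

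For general variance reduced estimators we do not claim convergence of the whole sequence. The argument for it in \cite{GWX} uses a \KL{} inequality in expectation, and Zhang \cite{Zh} has shown that such an inequality need not follow from the usual descent and relative-error conditions.
\end{remark}

\section{Conclusion}
Condition \eqref{eq:C} describes exactly the stepsizes and preconditioners for which PPDG converges on all $L$-smooth composite problems with a level-bounded \KL{} objective. The best stepsize range is $\alpha<4/(5L)$, attained by $M=\frac54\alpha AA^T$. When $M$ is positive definite, \eqref{eq:C} forces $A$ to be surjective. Guarantees for other operators must then use further information about the problem, as in \cite{LYCM}. The exact region for SPPDG, as a function of the variance of the estimator, remains to be found.

\appendix
\section{Appendix: the polynomial inequality}
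\begin{lemma}\label{lem:poly}
Let $0<t<4/5$, $0\le u\le4$ and $\frac3{4-2t}\le n\le\frac1t$. The quantities in \eqref{eq:munu} and \eqref{eq:Gam} satisfy $\Gamma_3>0$ and $4\Gamma_0\Gamma_3\ge\Gamma_1^2+u(4-u)\Gamma_2^2$.
\end{lemma}
\begin{proof}
We have $a=\frac32t-1$ for $t\ge2/3$, and $a=-(2-3t)u/8$ for $t\le2/3$. In both cases $u+a\ge0$ and $1-t-a>0$. Hence $W>0$ and
\[
W+2\nu=(1+2u)(1-t-a)+2u(u+a)>0 .
\]
It follows that $2t\Gamma_3=(1-tn)W+tn(W+2\nu)>0$.

In the discriminant the terms in $n^2$ cancel, leaving
\begin{align*}
\tfrac12\big(4\Gamma_0\Gamma_3-\Gamma_1^2-u(4-u)\Gamma_2^2\big)
={}&\frac Wt\big(u\mu-(1+u)\nu\big)-(1+3u)\mu^2+u\mu\nu-\nu^2\\
&+n\nu\Big[W\Big(\frac ut-t\Big)+(u^2-u)\mu-(2+u)\nu\Big].
\end{align*}
Insert \eqref{eq:munu}. The square bracket becomes $(1+2u)H/t$, and the whole expression becomes $(1+2u)D/t^2$, where
\[
H=u(1-a-at+t^2)+t^2(1-t+a),\qquad D=(u-t)^2(u+a)(1-t-a)-(1-tn)\nu H .
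\]
The quantity $D$ is affine in $n$ and is nonnegative at $n=1/t$. It remains to consider $n=3/(4-2t)$, for which $1-tn=(4-5t)/(4-2t)$.

\emph{Case $2/3\le t<4/5$.} Substituting $a=\frac32t-1$ gives
\[
D=\frac{t(4-5t)(4-u)}{4(4-2t)}\Big[2(1-t)u^2+(6-7t+3t^2)u+t(4t-2-t^2)\Big].
\]
All three coefficients in the bracket are positive in this range, so $D\ge0$.

\emph{Case $0<t\le2/3$.} Substituting $a=-(2-3t)u/8$ gives
\[
8\nu=(6+3t)u^2-16tu-8t,\qquad 8H=(2-t-3t^2)u^2+(8+6t^2+3t^3)u+8t^2(1-t),
\]
and
\[
D=\frac{t(4-u)}{64(4-2t)}\big(b_3u^3+b_2u^2+b_1u+b_0\big),
\]
where
\begin{align*}
b_3&=3(2-3t)(2+t)(1-5t), & b_2&=64-136t+208t^2-168t^3-45t^4,\\
b_1&=64-32t+144t^2-372t^3+162t^4, & b_0&=16t^2(1-t)(4-5t).
\end{align*}
Since $b_0>0$, it suffices to show that $\pi(u)=b_3u^2+b_2u+b_1$ is positive on $[0,4]$. On $[0,2/3]$ we have $144-372t+162t^2\ge-32$, so $\pi(0)=b_1\ge64-32t-32t^2>0$. If $t\le1/5$, then $b_3\ge0$ and $b_2>0$, and we are done. If $t>1/5$, then $\pi$ is concave, and we only need $\pi(4)>0$. Using $324t^3+18t^4\le224t^2$, we get
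\[
\pi(4)=512-1728t+1792t^2-324t^3-18t^4\ge32(16-54t+49t^2)>0,
\]
because $54^2<4\cdot16\cdot49$.
\end{proof}

\end{document}
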